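# OPTIMALITY CONDITIONS VIA LOWER DERIVATIVES OF SUPPORT FUNCTIONS FOR VECTOR PROBLEMS WITH INCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT conditions of Dien and Tinh for a convex-valued constraint $0\in F(x)$ require $F$ to be Lipschitz and to have the Cl-property, and they fail without the latter. We obtain a rule that needs neither assumption by replacing the support function of $F$ with a Lipschitz minorant of its lower derivative. The spaces are Banach spaces. The objective is continuous, has a bounded approximation at the solution, and is either Lipschitz or uniformly approximated there. The constraint satisfies a correctability condition, which follows from Tinh's hypotheses and, for Lipschitz maps into finite-dimensional spaces, from regularity alone. The rule uses the Clarke gradient of the minorant when the multiplier cone is finite-dimensional, and an enlargement of this gradient when the domain is separable or the minorant is concave. Tinh's theorem is a special case.

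**Keywords:** vector problem, inclusion constraint, Cl-property, lower derivative, continuous selection, optimality condition

## 1 Introduction

Equalities, inequalities, cone constraints $g(x)\in K$ and graph constraints $w\in H(x)$ are all instances of the inclusion $0\in F(x)$, where $F$ is a convex-valued map between Banach spaces $X$ and $Y$. Our subject is the problem

$$\min f(x)\quad\text{s.t.}\quad 0\in F(x), \tag{P}$$

with $f:X\to\mathbb R^m$ and $\mathbb R^m$ ordered by a convex cone.

Dien [2] treated such constraints through the support function $C_F(y^*,x)=\sup_{y\in F(x)}\langle y^*,y\rangle$. Using the approximations $A_f$ of [3], Tinh [1, Theorem 4.1] proved that a regular local efficient solution $\bar x$ satisfies

$$0\in z^*\circ \operatorname{co}A_f(\bar x)-\partial C_F(y^*,\bar x),\qquad C_F(y^*,\bar x)=0,\qquad z^*\ne0, \tag{1}$$

where $\partial$ is the Clarke gradient in $x$. In that theorem the spaces are Hilbert spaces, and $f$ has approximations at all nearby points, subject to compactness and closedness conditions. The map $F$ is locally Lipschitz and has the Cl-property, which is closedness of the graph of $\partial C_F$ in both variables.

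The Cl-property cannot simply be deleted: (1) can fail for a regular polyhedral-valued map in the plane (Example 4.1). One remedy is to take limits of gradients or normals at nearby points, as in the rules using normal cones to the graph of $F$ [5, 6]. These limits can create multipliers at nonoptimal points. Moreover, their scalarization in infinite dimensions calls for a property such as weak* strict Lipschitz continuity [6, 7]. Rules with pointwise derivatives are known for finitely many scalar constraints from the work of Halkin [8], Ioffe [9] and Ye [10].

We reverse the order of the two operations. We first take the lower limit of the quotients $C_F(y^*,\bar x+tu)/t$, and then a generalized gradient in $u$. This gives the following results for a continuous objective with a bounded approximation at $\bar x$, provided the approximation is uniform or $f$ is Lipschitz.

- If $\dim Y<\infty$, $F$ is Lipschitz and (P) is regular, a KKT condition holds with the Clarke gradient of this lower derivative. Neither the Cl-property nor a condition on the shape of $F(\bar x)$ is needed (Theorem 4.2).
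- For Banach spaces and possibly non-Lipschitz $F$, a KKT condition holds for lower approximations of $F$ whenever (P) is correctable. Here the multiplier cone must be finite-dimensional, or $X$ separable, or the lower approximation concave (Theorem 4.1). This contains [1, Theorem 4.1].

As in [8], the proof ends with a fixed point theorem. The difficulty is that our gradients need not be upper semicontinuous in $y^*$, so descent directions cannot be glued by convex combinations. We use selection arguments instead.

Section 2 collects tools, Section 3 introduces lower approximations, and Section 4 contains the optimality conditions, applications and examples.

We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere. Bounded subsets of dual spaces carry the weak* topology. Lower and upper limits at a point include the value at that point. Contractible sets are nonempty. Standard facts on Clarke gradients are taken from [11].

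## 2 Preliminaries

Throughout, $X,Y$ are real Banach spaces, $F$ is lower semicontinuous (l.s.c.) with nonempty closed convex values, and

$$d_F(x):=\inf\{\|y\|:y\in F(x)\}$$

is continuous. These continuity requirements hold for Hausdorff continuous maps, and hence for locally Lipschitz ones. We fix $\bar x\in S:=\{x:0\in F(x)\}$. Clearly,

$$C_F(y^*,x)\ge-\|y^*\|d_F(x). \tag{2}$$

Put

$$\Pi(x):=\{y^*\in B_{Y^*}:C_F(y^*,x)=-d_F(x)\}.$$

**Lemma 2.1** *For every $\rho>0$, $C_F$ is l.s.c. on $\rho B_{Y^*}\times X$. The map $\Pi$ has nonempty convex values and a closed graph. If $d_F(x)>0$, then $\Pi(x)\subset S_{Y^*}$.*

*Proof.* Let $y\in F(x)$ and $\varepsilon>0$. For $x'$ near $x$, the set $F(x')$ meets $y+\varepsilon B_Y$. Hence $C_F(y^*,x')\ge\langle y^*,y\rangle-\rho\varepsilon$ for all $y^*\in\rho B_{Y^*}$, which gives lower semicontinuity.

By (2), the graph of $\Pi$ is the set where $C_F+d_F\le0$, so it is closed and has convex sections. If $d_F(x)=0$, then $0\in\Pi(x)$. Otherwise, separating $F(x)$ from the open ball of radius $d_F(x)$ gives an element of $\Pi(x)$, and (2) forces every such element to have norm one. ∎

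Let $Y_F^*:=\{y^*:C_F(y^*,\bar x)<\infty\}$. Suppose $F$ is Lipschitz near $\bar x$ with constant $\alpha$. Then, near $\bar x$, the function $C_F(y^*,\cdot)$ is $\alpha\|y^*\|$-Lipschitz for $y^*\in Y_F^*$, and identically $+\infty$ for other $y^*$.

A locally Lipschitz map between Hilbert spaces has the *Cl-property* [1, 2] if $x^*\in\partial C_F(y^*,x)$ whenever $x_n\to x$, $y_n^*\rightharpoonup y^*$ in $Y_F^*$, and $\partial C_F(y_n^*,x_n)\ni x_n^*\rightharpoonup x^*$.

We need two selection results. The first is a special case of Uspenskij's theorem [12]; see also [13, Theorem 3.1]. Open graphs with contractible sections were used for minimax inequalities by McClendon [14].

**Lemma 2.2** [12] *Let $T$ be a compact subset of a finite-dimensional space, $E$ a metric space, and $\Omega\subset T\times E$ an open set whose sections over all points of $T$ are contractible. Then $\Omega$ contains the graph of a continuous map $T\to E$.*

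The second result places no restriction on dimension.

**Lemma 2.3** *Let $T$ be a compact Hausdorff space. Let $L:T\times X\to\mathbb R$ be $\lambda$-Lipschitz in the second variable, with $L(\tau,0)=0$. Let $\{v_n\}_{n\ge1}\subset X$, and suppose that for every $\tau\in T$ there is $n$ with*

$$\limsup_{\tau'\to\tau}\,[L(\tau',u+sv_n)-L(\tau',u)]\le-s\qquad\forall u\in X,\ s\ge0. \tag{3}$$

*Then some continuous map $u:T\to X$ satisfies $L(\tau,u(\tau))\le-1$ on $T$.*

*Proof.* Define compact sets and numbers recursively by

$$D_0=\{0\},\qquad b_n=2+\lambda\max_{u\in D_{n-1}}\|u\|,\qquad D_n=D_{n-1}+[0,b_n]v_n .$$

Let $O_n$ be the interior of the set of those $\tau$ for which

$$L(\tau,u+sv_n)\le L(\tau,u)-s+2^{-n}\qquad\forall u\in D_{n-1},\ s\in[0,b_n]. \tag{4}$$

If (3) holds for $\tau$ and $n$, apply it on a sufficiently fine finite net of $D_{n-1}\times[0,b_n]$. The Lipschitz condition then gives $\tau\in O_n$. Hence finitely many sets $O_1,\dots,O_k$ cover $T$.

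Choose continuous functions $\chi_n:T\to[0,1]$, vanishing outside $O_n$, with $\max_{n\le k}\chi_n=1$. Put

$$u_j(\tau):=\sum_{n\le j}\chi_n(\tau)b_nv_n\in D_j.$$

Given $\tau$, take $j$ with $\chi_j(\tau)=1$. By (4) and the choice of $b_j$, we have $L(\tau,u_j(\tau))\le-2+2^{-j}$. Each later step $n$ either adds the zero vector or, by (4), increases $L$ by at most $2^{-n}$. Thus $u=u_k$ works. ∎

We also use the pseudo-gradient construction of Chang [15].

**Lemma 2.4** *Let $\varphi$ be locally Lipschitz on an open set $O\subset X$, and let $\kappa>0$. Suppose $\|x^*\|>1/\kappa$ for all $x\in O$ and $x^*\in\partial\varphi(x)$. Then there is a locally Lipschitz map $V:O\to\kappa B_X$ with $\langle x^*,V(x)\rangle\ge1$ for all such $x,x^*$.*

*Proof.* Separating $\partial\varphi(x)$ from $\kappa^{-1}B_{X^*}$ gives $\eta_x\in\kappa B_X$ with $\min\langle\partial\varphi(x),\eta_x\rangle>1$. This inequality persists near $x$, since the Clarke directional derivative is upper semicontinuous. Combine the vectors $\eta_x$ by a locally finite, locally Lipschitz partition of unity. ∎

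## 3 Lower approximation

We begin with the objective. For a nonempty set $A\subset L(X,\mathbb R^m)$, put

$$e(x):=\inf_{a\in A}\|f(\bar x+x)-f(\bar x)-ax\|.$$

**Definition 3.1** *The set $A$ is an approximation of $f$ at $\bar x$ if $e(t_nu_n)/t_n\to0$ whenever $t_n\downarrow0$ and $u_n\to u\neq0$. It is uniform if $e(x)=o(\|x\|)$.*

Approximations in the sense of [1, Definition 3.1] have the first property, and those of Allali and Amahroq [4] are uniform. By compactness of the unit sphere, every approximation satisfies $e(x)=o(\|x\|)$ on each finite-dimensional subspace.

For bounded $A$, let $\bar A$ be its weak* closed convex hull in $(X^*)^m$, and set

$$\sigma(z^*,u):=\sup_{a\in A}\langle z^*,au\rangle .$$

The function $\sigma$ is continuous, and $\sigma(z^*,\cdot)$ is the support function of the weak* compact convex set $z^*\circ\bar A$.

For the constraint, define the multiplier cone and its compact truncations by

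$$N:=\{y^*:C_F(y^*,\bar x)=0\},\qquad N_\rho:=N\cap\rho B_{Y^*}.$$

The *lower derivative* of the support function is

$$C'_\rho(y^*,u):=\liminf_{\substack{t\downarrow0,\ u'\to u\\ \rho B_{Y^*}\ni v^*\to y^*}}\frac{C_F(v^*,\bar x+tu')}{t},\qquad y^*\in\rho B_{Y^*}.$$

It is l.s.c., and it is positively homogeneous in $u$. By Lemma 2.1, it equals $+\infty$ when $y^*\notin N$.

**Definition 3.2** *A lower approximation of $F$ of radius $\rho$ is an l.s.c. function $h:N_\rho\times X\to\mathbb R$ such that $h\le C'_\rho$ and the functions $h(y^*,\cdot)$ are positively homogeneous and Lipschitz with a common constant. We call $h$ concave if all these functions are concave.*

If $d_F(x)\le\alpha\|x-\bar x\|$ near $\bar x$, then $-\alpha\rho\|u\|$ is a lower approximation by (2). So their existence does not require $F$ to be Lipschitz.

Following the pattern of the Michel–Penot derivative [16], put

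$$h_0(y^*;v):=\inf_{u\in X}[h(y^*,u+v)-h(y^*,u)],$$

$$h_1(y^*;v):=\inf_{u\in X}\ \liminf_{N_\rho\ni v^*\to y^*}[h(v^*,u+v)-h(v^*,u)].$$

Both functions are positively homogeneous in $v$ and bounded in modulus by a multiple of $\|v\|$. Splitting an increment into two shows that they are superadditive. By the Hahn–Banach theorem, there are unique nonempty weak* compact convex sets $\partial h(y^*)$ and $\bar\partial h(y^*)$ with

$$h_0(y^*;v)=\min\langle\partial h(y^*),v\rangle,\qquad h_1(y^*;v)=\min\langle\bar\partial h(y^*),v\rangle .$$

By homogeneity, $\partial h(y^*)$ is the Clarke gradient of $h(y^*,\cdot)$ at $0$.

**Lemma 3.1** *One has $\partial h(y^*)\subset\bar\partial h(y^*)$, with equality if every $h(\cdot,u)$ is continuous at $y^*$. If $h$ is concave, then $h_0=h_1=h$, and equality holds everywhere.*

*Proof.* The first sentence follows from the definitions. If $h$ is concave, then $h(v^*,u+v)-h(v^*,u)\ge h(v^*,v)$, so lower semicontinuity gives $h_1\ge h$. Taking $u=0$ gives $h_1\le h_0\le h$. ∎

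We now compare these sets with limits of gradients. For $F$ Lipschitz near $\bar x$ and $y^*\in N_\rho$, let $\Gamma_\rho(y^*)$ consist of the weak* limits of nets $x_i^*\in\partial C_F(y_i^*,x_i)$, where $x_i\to\bar x$ and $y_i^*\to y^*$ in $Y_F^*\cap\rho B_{Y^*}$. Put

$$h^\Gamma(y^*,u):=\min\langle\Gamma_\rho(y^*),u\rangle.$$

**Lemma 3.2** *Let $F$ be Lipschitz near $\bar x$. Then $C'_\rho$, restricted to $N_\rho\times X$, is a lower approximation, and $h^\Gamma$ is a concave lower approximation. Moreover,*

$$\bar\partial C'_\rho(y^*)\subset\bar\partial h^\Gamma(y^*)=\operatorname{cl}^*\operatorname{co}\Gamma_\rho(y^*). \tag{5}$$

*If $X,Y$ are Hilbert spaces and $F$ has the Cl-property, then $\Gamma_\rho(y^*)=\partial C_F(y^*,\bar x)$.*

*Proof.* Let $\alpha$ be a Lipschitz constant of $F$. We may keep $u'=u$ in the definition of $C'_\rho$. Since $C_F(\cdot,\bar x)$ is nonnegative and vanishes on $N$, we have $C'_\rho(y^*,0)=0$ for $y^*\in N_\rho$. Hence $C'_\rho(y^*,\cdot)$ is finite and $\alpha\rho$-Lipschitz.

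The map $\Gamma_\rho$ has nonempty values and a closed graph in the compact set $N_\rho\times\alpha\rho B_{X^*}$. So $h^\Gamma$ is l.s.c., and it is concave, positively homogeneous and $\alpha\rho$-Lipschitz in $u$.

Take a net $(y_i^*,t_i)$ realizing $C'_\rho(y^*,u+v)$. Eventually $y_i^*\in Y_F^*$, and Lebourg's mean value theorem gives

$$C_F(y_i^*,\bar x+t_i(u+v))=C_F(y_i^*,\bar x+t_iu)+t_i\langle x_i^*,v\rangle,$$

with $x_i^*\in\partial C_F(y_i^*,x_i)$ and $x_i\to\bar x$. Passing to a subnet on which $x_i^*$ converges, we obtain

$$C'_\rho(y^*,u+v)\ge C'_\rho(y^*,u)+h^\Gamma(y^*,v).$$

For $u=0$ this gives $h^\Gamma\le C'_\rho$. Since $h^\Gamma$ is l.s.c., it also gives $(C'_\rho)_1\ge h^\Gamma$. With Lemma 3.1, this proves (5).

In a Hilbert space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set. Applying this to the triples $(y_i^*,x_i^*,\|x_i-\bar x\|)$, we can replace nets by sequences in the definition of $\Gamma_\rho$. The last assertion follows. ∎

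For the following class, no limits of gradients are needed even when the Cl-property fails.

**Lemma 3.3** *Let $F(x)=\operatorname{cl}(Q+G(x))$, where $Q$ is closed and convex, $G$ is convex-valued and Lipschitz near $\bar x$, and $G(\bar x)=\{0\}$. Suppose that for each $u$ there is a compact set $K_u\subset Y$ with*

$$G(\bar x+tu)\subset tK_u+o(t)B_Y\qquad(t\downarrow0). \tag{6}$$

*Then $\bar\partial C'_\rho(y^*)=\partial C'_\rho(y^*)\subset\partial C_F(y^*,\bar x)$ for all $y^*\in N_\rho$.*

*Proof.* For $y^*,v^*\in\rho B_{Y^*}$, (6) yields

$$t^{-1}|C_G(y^*,\bar x+tu)-C_G(v^*,\bar x+tu)|\le\max_{y\in K_u}|\langle y^*-v^*,y\rangle|+o(1),$$

with $o(1)$ independent of $y^*,v^*$. The maximum tends to zero as $v^*\to y^*$ in $\rho B_{Y^*}$. Also, $C_F(v^*,x)=C_F(v^*,\bar x)+C_G(v^*,x)$, where the first term is nonnegative and vanishes on $N$. Therefore, on $N_\rho$,

$$C'_\rho(y^*,u)=\liminf_{t\downarrow0}t^{-1}C_F(y^*,\bar x+tu),$$

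and this function is continuous in $y^*$. Lemma 3.1 gives the equality. The last formula also implies

$$C'_\rho(y^*,u+v)-C'_\rho(y^*,u)\ge\min\langle\partial C_F(y^*,\bar x),v\rangle,$$

which gives the inclusion. ∎

## 4 Optimality condition

Let $C\subset\mathbb R^m$ be a closed convex cone that is not a subspace, and let $C':=\{z^*:\langle z^*,c\rangle\ge0\ \forall c\in C\}$. The point $\bar x$ is a *local efficient solution* of (P) if no $x\in S$ near $\bar x$ satisfies $f(\bar x)-f(x)\in C\setminus(-C)$.

When $F$ is Lipschitz near $\bar x$, we call (P) *regular* at $\bar x$ if there are $\delta,\gamma>0$ such that

$$C_F(y^*,x)+\delta\|x^*\|\ge\gamma\|y^*\| \tag{7}$$

for all $x$ in a neighborhood of $\bar x$, all $y^*\in Y_F^*$ and all $x^*\in\partial C_F(y^*,x)$. In Hilbert spaces this is the condition of [1, 2]. Our constraint qualification also makes sense for non-Lipschitz maps.

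**Definition 4.1** *Problem (P) is correctable at $\bar x$ with modulus $\kappa>0$ if $\bar x$ has a neighborhood $U_0$ with the following property. For each polytope $D\subset U_0$ and each $\varepsilon>0$, there is a continuous map $R:D\times B_{Y^*}\to X$ such that*

$$\|R(p,y^*)-p\|\le\kappa d_F(p)+\varepsilon\quad\text{for all }(p,y^*),$$

$$C_F(y^*,R(p,y^*))\ge0\quad\text{whenever }\|y^*\|=1 .$$

The corrected point need not be feasible. It has to satisfy only the scalar inequality indexed by $y^*$.

**Proposition 4.1** *Let $F$ be Lipschitz near $\bar x$ and let (7) hold. Then (P) is correctable with every modulus $\kappa>\delta/\gamma$ in each of the following cases:*

*(a) $Y$ is finite-dimensional;*

*(b) $X,Y$ are Hilbert spaces and $F$ has the Cl-property;*

*(c) $Y$ is a Hilbert space and $F=g-K$, with $g$ Lipschitz near $\bar x$ and $K$ closed and convex.*

*Under the standing assumptions alone, (P) is correctable with modulus $1$ if*

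*(d) $X=X_1\times Y$, with $\|(0,w)\|=\|w\|$, and $F(x_1,w)=H(x_1)-w$.*

*Proof.* In cases (a)–(c), let $U$ be an open ball about $\bar x$, of radius $r$, on which $F$ is $\alpha$-Lipschitz and (7) holds. Put

$$U_0:=\{p:\|p-\bar x\|+\kappa d_F(p)<r/2\}.$$

We may assume $\varepsilon<r/2$.

(a) Choose $\beta>0$ with $\gamma-3\beta>\delta/\kappa$. For $y^*\in S_{Y^*}\cap Y_F^*$, Lemma 2.4 applies to $C_F(y^*,\cdot)$ on $\{x\in U:C_F(y^*,x)<3\beta\}$. Multiply the resulting field by a Lipschitz cutoff with values in $[0,1]$, equal to $1$ where $C_F(y^*,\cdot)\le\beta$ and to $0$ where $C_F(y^*,\cdot)\ge2\beta$. Extend it by zero to $U$.

The flow $\Phi_{y^*}$ of this field has speed at most $\kappa$ and exists as long as it stays in $U$. By the chain rule,

$$C_F(y^*,\Phi_{y^*}(s,x))\ge\min\{C_F(y^*,x)+s,\ \beta\}. \tag{8}$$

For $y^*\in S_{Y^*}\setminus Y_F^*$, the constant flow satisfies (8).

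These flows need not depend continuously on $y^*$, so we use them only to prove contractibility. Let $E$ be the space of $1$-Lipschitz paths $\xi:[0,1]\to X$ with $\xi(0)=0$, under the uniform metric. Write $\ell=\ell(p):=d_F(p)+\varepsilon/\kappa$. Let $\Omega\subset(D\times S_{Y^*})\times E$ be defined by

$$C_F(y^*,p+\kappa\ell\xi(s))>-(1-s)\ell\qquad\forall s\in[0,1]. \tag{9}$$

It is open by Lemma 2.1 and compactness of $[0,1]$.

Fix $(p,y^*)$. For $\xi\in E$ and $a\in[0,1]$, define $\xi_a\in E$ by

$$p+\kappa\ell\xi_a(s)=\Phi_{y^*}\big((s-a)^+\ell,\ p+\kappa\ell\xi(\min\{s,a\})\big).$$

These curves start at $p$ and have length at most $\kappa\ell$, so they stay in $U$. The path $\xi_a$ depends continuously on $(a,\xi)$, and by (8) it satisfies (9) whenever $\xi$ does. We have $\xi_1=\xi$. The path $\xi_0$ is independent of $\xi$ and satisfies (9) by (2) and (8). Hence every section of $\Omega$ is contractible.

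Lemma 2.2 gives a continuous selection $\xi^{p,y^*}$. Define

$$R(p,\lambda y^*):=p+\lambda\kappa\ell(p)\,\xi^{p,y^*}(1),\qquad \lambda\in[0,1],\ y^*\in S_{Y^*}.$$

This map is continuous and obeys the distance bound. The second requirement is (9) at $s=1$.

(b), (c) Let $x\in U\setminus S$, and let $\bar y$ be the element of least norm in $F(x)$. By the Cauchy–Schwarz inequality, $\Pi(x)$ consists of the single point $y^*=-\bar y/\|\bar y\|$. We claim that

$$\partial d_F(x)\subset-\partial C_F(y^*,x). \tag{10}$$

In case (b) this is [2, Proposition 3.1]; the following argument covers both cases.

Let $x_n\to x$ and $s_n\downarrow0$ realize the Clarke derivative $d_F^\circ(x;v)$, and take $y_n^*\in\Pi(x_n+s_nv)$. By (2) and Lebourg's theorem,

$$d_F(x_n+s_nv)-d_F(x_n)\le-s_n\langle x_n^*,v\rangle,$$

where $x_n^*\in\partial C_F(y_n^*,x_n')$ and $x_n'\to x$. By Lemma 2.1, $y_n^*\rightharpoonup y^*$. The convergence is strong, because these vectors eventually have norm one.

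The bounded sequence $\{x_n^*\}$ has a weak* cluster point in $\partial C_F(y^*,x)$. In case (b) this follows from the Cl-property. In case (c) it follows because $C_F(y_n^*,\cdot)-C_F(y^*,\cdot)$ has Lipschitz constant $O(\|y_n^*-y^*\|)$. Thus $d_F^\circ(x;v)\le\max\langle-\partial C_F(y^*,x),v\rangle$, which proves (10).

We now build a retraction, as is done for strictly regular sets in [17]. By (7) and (10), Lemma 2.4 applies to $d_F$ on $U\setminus S$. Along the solution of $\dot x=-d_F(x)V(x)$ starting at $p\in U_0\setminus S$,

$$e^{-\alpha\kappa s}d_F(p)\le d_F(x(s))\le e^{-s}d_F(p).$$

The length of the trajectory after time $s$ is therefore at most $\kappa e^{-s}d_F(p)$. So the solution stays in $U\setminus S$, exists for all $s\ge0$, and converges uniformly in $p$ to a point $R(p)\in S$ with $\|R(p)-p\|\le\kappa d_F(p)$. Put $R(p)=p$ on $S\cap U_0$. Then $R$ is continuous and meets both requirements, independently of $y^*$.

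(d) The map $p\mapsto\operatorname{cl}\{y\in F(p):\|y\|<d_F(p)+\varepsilon\}$ is l.s.c. with nonempty closed convex values. By Michael's theorem [18], it has a continuous selection $y(p)$. The point $R(p):=p+(0,y(p))$ is feasible and obeys the distance bound. ∎

We use two assumptions on the objective.

**Assumption A:** $f$ is continuous near $\bar x$ and has a bounded approximation $A$ at $\bar x$.

**Assumption B:** $A$ is uniform, or $f$ is Lipschitz near $\bar x$.

Assumption B is automatic when $\dim X<\infty$. We denote by $M$ a bound for the norms of the elements of $A$. If the second alternative of Assumption B is used, $M$ is also required to be a Lipschitz constant of $f$.

**Proposition 4.2** *Let $\bar x$ be a local efficient solution and let Assumption A hold. Consider either of the following situations:*

*(i) Assumption B holds, (P) is correctable with modulus $\kappa$, $\rho>0$, $\rho\ge\kappa M$, and $T=(C'\cap S_{\mathbb R^m})\times N_\rho$;*

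*(ii) $\dim Y<\infty$, $\rho=1$, and $T=\{(z^*,y^*)\in C'\times N:\max\{\|z^*\|,\|y^*\|\}=1\}$.*

*Then no continuous map $u:T\to X$ satisfies*

$$\sigma(z^*,u(z^*,y^*))<C'_\rho(y^*,u(z^*,y^*))\qquad\forall(z^*,y^*)\in T. \tag{11}$$

*Proof.* Assume $\bar x=0$ and $f(0)=0$, and suppose such a map exists. Since $C'_\rho-\sigma$ is l.s.c. and $T$ is compact, (11) survives small uniform perturbations of $u$. Using a finite partition of unity, we may thus assume that $u$ takes values in a polytope $D$. By Tietze's theorem and a retraction onto $D$, extend $u$ to a continuous map

$$u:W\to D,\qquad W:=(C'\cap B_{\mathbb R^m})\times\rho B_{Y^*}.$$

Let $\Sigma\subset W$ be the compact set where $\|z^*\|=1$ in case (i), and where $\max\{\|z^*\|,\|y^*\|\}=1$ in case (ii). Inequality (11) holds on all of $\Sigma$, because $C'_\rho=+\infty$ when $y^*\notin N$. Hence there is $\theta>0$ such that, for all small $t>0$,

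$$C_F(y^*,tu(z^*,y^*))\ge t\sigma(z^*,u(z^*,y^*))+4\theta t\qquad\forall(z^*,y^*)\in\Sigma. \tag{12}$$

Indeed, otherwise a convergent subnet of counterexamples with $\theta,t\to0$ would contradict (11).

Fix a unit vector $c\in C\setminus(-C)$. Since $\theta tc+C\subset C\setminus(-C)$, efficiency means that no feasible $x$ near $0$ satisfies

$$f(x)+\theta tc\in-C. \tag{13}$$

For $w\in\mathbb R^m$, let $Z(w)$ be the set of maximizers of $\langle\cdot,w\rangle$ on $C'\cap B_{\mathbb R^m}$. The map $Z$ has nonempty convex values and a closed graph. If $w\notin-C$, the maximum is positive and every maximizer has norm one.

*Case (i).* Put $b:=\max_{u\in D}\|u\|$. For small $t$,

$$\langle z^*,f(x)\rangle\le t\sigma(z^*,u)+M\|x-tu\|+\theta t \tag{14}$$

whenever $\|z^*\|\le1$, $u\in D$ and $\|x-tu\|\le(b+\theta)t$. If $A$ is uniform, this follows by approximating $f$ at $x$ and using that $\sigma(z^*,\cdot)$ is $M$-Lipschitz. If $f$ is Lipschitz, it follows by comparing $f(x)$ with $f(tu)$ and approximating on the span of $D$.

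Take $R$ from Definition 4.1 for the polytope $tD$ and $\varepsilon=\theta t/(M+1)$. For $(z^*,y^*,v^*)\in W\times B_{Y^*}$, put

$$p:=tu(z^*,y^*),\qquad x:=R(p,v^*),\qquad w:=f(x)+\theta tc.$$

As $t\to0$, the points $x$ tend to $0$ uniformly. Fix $t$ so small that (12) and (14) hold and all these points lie in a neighborhood where $f$ is continuous and $0$ is efficient. The map

$$(z^*,y^*,v^*)\mapsto Z(w)\times\rho\Pi(p)\times\Pi(x)$$

sends the compact convex set $W\times B_{Y^*}$ into itself, and it has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem [19], it has a fixed point.

At this point $x$ is feasible. Otherwise $\|v^*\|=1$ and $C_F(v^*,x)=-d_F(x)<0$, contrary to the choice of $R$. Consequently (13) fails, so $\|z^*\|=1$ and $\langle z^*,w\rangle>0$.

Write $u=u(z^*,y^*)$. Since $C_F(y^*,p)=-\rho d_F(p)$, (12) gives

$$t\sigma(z^*,u)+\rho d_F(p)\le-4\theta t.$$

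In particular, $\kappa d_F(p)\le\kappa Mbt/\rho\le bt$. Thus $\|x-p\|\le(b+\theta)t$, and (14) yields

$$\langle z^*,w\rangle\le t\sigma(z^*,u)+M\kappa d_F(p)+3\theta t\le-\theta t,$$

a contradiction.

*Case (ii).* Put $p=tu(z^*,y^*)$ and $w=f(p)+\theta tc$. Take a fixed point of $(z^*,y^*)\mapsto Z(w)\times\Pi(p)$ on $W$. For small $t$, efficiency gives $w\notin-C$ or $d_F(p)>0$. Hence $(z^*,y^*)\in\Sigma$ and

$$\langle z^*,w\rangle-C_F(y^*,p)>0.$$

Approximation on the span of $D$ gives $\langle z^*,w\rangle\le t\sigma(z^*,u(z^*,y^*))+2\theta t$ for small $t$. Together these inequalities contradict (12). ∎

We can now prove the main result.

**Theorem 4.1** *Let $\bar x$ be a local efficient solution of (P), let Assumptions A and B hold, and let (P) be correctable at $\bar x$ with modulus $\kappa$. Let $h$ be a lower approximation of $F$ of radius $\rho>0$, where $\rho\ge\kappa M$.*

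*(a) If $N$ spans a finite-dimensional space, there are $z^*\in C'\cap S_{\mathbb R^m}$ and $y^*\in N_\rho$ such that the set*

$$\{u\in X:\sigma(z^*,u)<h(y^*,u)\} \tag{15}$$

*is not contractible. Every such pair satisfies*

$$0\in z^*\circ\bar A-\partial h(y^*),\qquad C_F(y^*,\bar x)=0. \tag{16}$$

*(b) If $X$ is separable or $h$ is concave, there are $z^*\in C'\cap S_{\mathbb R^m}$ and $y^*\in\rho B_{Y^*}$ such that*

$$0\in z^*\circ\bar A-\bar\partial h(y^*),\qquad C_F(y^*,\bar x)=0. \tag{17}$$

*If $F$ is Lipschitz near $\bar x$, then $h=C'_\rho$ is an admissible lower approximation.*

*Proof.* Put $T=(C'\cap S_{\mathbb R^m})\times N_\rho$. For $\tau=(z^*,y^*)\in T$, let

$$L(\tau,u):=\sigma(z^*,u)-h(y^*,u).$$

Since $h\le C'_\rho$, Proposition 4.2 shows that no continuous map $u$ satisfies $L(\tau,u(\tau))<0$ on $T$.

(a) The set $\{L<0\}$ is open in $T\times X$. By Lemma 2.2, one of its sections (15) is not contractible.

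Suppose (16) fails for such a $\tau$. Separation gives $v$ with $\sigma(z^*,v)-h_0(y^*;v)\le-1$. Hence

$$L(\tau,u+sv)\le L(\tau,u)-s\qquad\forall u\in X,\ s\ge0.$$

The continuous map $r(u):=u+(L(\tau,u)+1)^+v$ sends $X$ into (15). For $u$ in (15), the segment $[u,r(u)]$ stays in (15). Thus the identity of (15) is homotopic to a map that factors through the contractible space $X$. So (15) is contractible, a contradiction.

(b) Suppose (17) fails throughout $T$. For each $\tau$, separation gives $v$ with

$$\sigma(z^*,v)-h_1(y^*;v)<-1. \tag{18}$$

Countably many vectors $v$ suffice. If $X$ is separable, this follows from continuity in $v$. If $h$ is concave, then $h_1=h$, so (18) is an open condition on $\tau$ and finitely many vectors suffice.

The function $\sigma$ is continuous, and sublinear in its second variable. Therefore (18) gives, for all $u\in X$ and $s\ge0$,

$$\limsup_{\tau'\to\tau}[L(\tau',u+sv)-L(\tau',u)]\le s\sigma(z^*,v)-sh_1(y^*;v)\le-s.$$

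Lemma 2.3 now produces a continuous map $u$ with $L(\tau,u(\tau))\le-1$, a contradiction.

The last assertion is part of Lemma 3.2. ∎

When $Y$ is finite-dimensional, a Fritz John condition needs no constraint qualification, and regularity alone gives a KKT condition.

**Theorem 4.2** *Let $\dim Y<\infty$, let $\bar x$ be a local efficient solution of (P), and let Assumption A hold.*

*(a) For every lower approximation $h$ of radius $1$, there is a nonzero pair $(z^*,y^*)\in C'\times N_1$ for which (15) is not contractible and (16) holds.*

*(b) Suppose also that Assumption B holds, $F$ is Lipschitz near $\bar x$, and (P) is regular at $\bar x$. For every $\rho>M\delta/\gamma$, there are $z^*\in C'\cap S_{\mathbb R^m}$ and $y^*\in\rho B_{Y^*}$ with*

$$0\in z^*\circ\bar A-\partial C'_\rho(y^*),\qquad C_F(y^*,\bar x)=0.$$

*Proof.* For (a), repeat the proof of Theorem 4.1(a) with the set $T$ of Proposition 4.2(ii). For (b), choose $\kappa>\delta/\gamma$ with $\kappa M\le\rho$, and apply Proposition 4.1(a) and Theorem 4.1(a). ∎

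Two questions are not settled here. We do not know whether regularity alone implies correctability for every Lipschitz map into an infinite-dimensional Hilbert space. Nor do we know whether $\bar\partial h$ can always be replaced by $\partial h$ in (17).

Our first application recovers the theorem of [1].

**Corollary 4.1** *Let $X,Y$ be Hilbert spaces, and let $F$ be locally Lipschitz with the Cl-property. Let $\bar x$ be a local efficient solution at which (P) is regular, and let Assumptions A and B hold. Then there are $z^*\in C'\setminus\{0\}$ and $y^*\in Y_F^*$ with*

$$0\in z^*\circ\bar A-\partial C_F(y^*,\bar x),\qquad C_F(y^*,\bar x)=0. \tag{19}$$

*Proof.* Use Proposition 4.1(b), Theorem 4.1(b) with $h=h^\Gamma$, and Lemma 3.2. ∎

Under the hypotheses of [1, Theorem 4.1], $f$ is continuous and its approximations are uniformly bounded near $\bar x$. The right Dini derivatives of its components along unit directions are then uniformly bounded, so $f$ is Lipschitz near $\bar x$. The closedness hypothesis of [1] gives $\bar A=\operatorname{co}A_f(\bar x)$ for $A=A_f(\bar x)$. Thus Corollary 4.1 yields (1). The weak* closedness of $Y_F^*$ assumed in [1] is not used.

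Formula (19) also holds for two classes of maps without the Cl-property.

**Corollary 4.2** *Let $\bar x$ be a local efficient solution at which (P) is regular, and let Assumptions A and B hold. Then (19) holds for some $z^*\in C'\setminus\{0\}$ and $y^*\in Y_F^*$ in each of the following cases:*

*(a) $\dim Y<\infty$ and $F=\operatorname{cl}(Q+G)$, where $Q$ is closed and convex, $G$ is convex-valued and Lipschitz near $\bar x$, and $G(\bar x)=\{0\}$;*

*(b) $X$ is separable, $Y$ is a Hilbert space, and $F=g-K$, where $K$ is closed and convex, and $g$ is Lipschitz near $\bar x$ and directionally differentiable at $\bar x$.*

*Proof.* In (a), condition (6) holds with $K_u$ a ball. Apply Theorem 4.2(b) and Lemma 3.3. In (b), take $Q=g(\bar x)-K$, $G=g-g(\bar x)$ and $K_u=\{g'(\bar x;u)\}$. Apply Proposition 4.1(c), Theorem 4.1(b) and Lemma 3.3. ∎

**Example 4.1** Let $X=Y=\mathbb R^2$, $C=\mathbb R_+$, $\bar x=0$, and

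$$f(x)=x_1+ax_2,\qquad F(x)=\{(s,r):|s|\le1,\ r\le x_1-(1-s)|x_2|\}.$$

Then $S=\{x_1\ge|x_2|\}$, so $0$ is a local solution exactly when $|a|\le1$. We have $Y_F^*=\{y_2^*\ge0\}$, and on this set

$$C_F(y^*,x)=y_2^*x_1+\max\{y_1^*,\,-y_1^*-2y_2^*|x_2|\}.$$

Every $x^*\in\partial C_F(y^*,x)$ has first coordinate $y_2^*$. Hence

$$C_F(y^*,x)+\|x^*\|\ge|y_1^*|+y_2^*(1-3\|x\|),$$

and (P) is regular at $0$. The cone $N$ consists of the vectors $y^*=(0,\lambda)$ with $\lambda\ge0$. Minimizing over the first coordinate of the nearby multipliers gives $C'_\rho(y^*,u)=\lambda(u_1-|u_2|)$. With $A=\{(1,a)\}$ and large $\rho$, the three gradients compare as follows.

| Gradient | Value at $y^*=(0,\lambda)$ | KKT condition holds iff |
|---|---|---|
| $\partial C_F(y^*,0)$ | $\{(\lambda,0)\}$ | $a=0$ |
| $\partial C'_\rho(y^*)$ | $\{\lambda\}\times[-\lambda,\lambda]$ | $-1\le a\le1$ |
| $\Gamma_\rho(y^*)$ | $\{\lambda\}\times[-2\lambda,2\lambda]$ | $-2\le a\le2$ |

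So (1) is false without the Cl-property, and limits of gradients admit nonsolutions. Theorem 4.2 gives exactly the right values of $a$.

Now let $\omega(s)=o(|s|)$ be continuous and not Lipschitz on any interval. Replace $f$ by $f+\omega(x_2)$ and $F$ by $F+(0,\omega(x_2))$. Neither map is Lipschitz near any point, while $A$ and $C'_\rho$ are unchanged. The map

$$R(x)=x+\big((|x_2|-x_1-\omega(x_2))^+,\,0\big)$$

takes feasible values and satisfies $\|R(x)-x\|\le2d_F(x)$ for $|x_2|\le1$. Theorem 4.1 therefore applies, and again gives the exact condition $|a|\le1$.

**Example 4.2** Let $X=\mathbb R^4$, $Y=\mathbb R^2$, $C=\mathbb R_+$, $\bar x=0$, and

$$f(x)=x_2+\tfrac12x_4,\qquad F(x)=\{(x_1+sx_3,\ x_2-s|x_4|):0\le s\le1\}.$$

Here

$$C'_\rho(y^*,u)=C_F(y^*,u)=y_1^*u_1+y_2^*u_2+\max\{0,\ y_1^*u_3-y_2^*|u_4|\}.$$

The first two coordinates of every Clarke subgradient equal $y^*$, so (P) is regular. The KKT condition of Theorem 4.2 would force $y^*=(0,1)$. But then $\partial C'_\rho(y^*)=\{(0,1,0,0)\}$, which does not contain $\nabla f$. The theorem thus shows that $0$ is not a local solution.

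On the other hand, each point $(-1/k,0,1/k,0)$ is a local solution. Indeed, at nearby feasible points $s=-x_1/x_3>1/2$, so $f(x)=s|x_4|+x_4/2\ge0$. These solutions converge to $0$, and hence $-\nabla f$ belongs to the limiting normal cone to $S$ at $0$. No necessary condition that is preserved under limits of points can exclude the origin.

**Example 4.3** Let $Y=L^2(0,1)$, $X=Y\times Y$ and $F(x,w)=\{|x|-w\}$. This map is Lipschitz and directionally differentiable. The second component of every element of $\partial C_F(y^*,\cdot)$ is $-y^*$, so (P) is regular at $0$. Corollary 4.2(b) applies to every objective satisfying Assumptions A and B.

The Cl-property fails. For the Rademacher functions $r_n$, we have

$$(1,-r_n)\in\partial C_F\big(r_n,(r_n/n,0)\big),$$

while the weak limit $(1,0)$ does not belong to $\partial C_F(0,0)=\{0\}$.
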